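# Power Beyond Balanced Sampling: With Three or More Normal Arms and Level Below 1/e, the One-Way ANOVA Experiment Is Inadmissible

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard way to test whether several treatments have equal means is to give each one the same number of subjects and apply the $F$-test. Adaptive sampling is known to raise power at some alternatives. We ask whether it can raise power at all of them. For normal outcomes with a common unknown variance, we prove that it can, in finite samples. Take any number $p\ge3$ of arms, any number $m\ge2$ of subjects per arm, and any level $\alpha<1/e$. Then an adaptive experiment with the same sample size and exact level $\alpha$ is strictly more powerful than the balanced $F$-test at every alternative. Only the last subject is assigned adaptively. The proof establishes a strict gain but not a practically large one. Domination is impossible without adaptivity, and it is impossible for the balanced $\chi^2$-test when the variance is known. Finally, on any bounded set of local alternatives and for $p\ge3$, a two-stage adaptive randomization test has higher limiting power than the $F$-test while using a fixed fraction fewer subjects.

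## 1 Introduction

Many experiments begin by asking whether the treatment matters at all. With $p$ treatment arms, the usual design divides the subjects equally and the usual analysis is the one-way analysis of variance. Both choices rest on classical optimality theorems. Those theorems, however, compare experiments whose assignments are made before any outcome is seen.

Ham and Qiu (2022) propose to give up that restriction in order to gain power. Their adaptive randomization test (ART) holds the outcomes fixed and reruns the assignment rule, which gives a valid $p$-value for adaptively sampled data. In a normal means model, they observe numerically that a two-stage design beats uniform sampling across a grid of alternatives with one nonzero mean.

This observation raises a basic question. A design that wins at some alternatives and loses at others is a bet on where the truth lies, and a cautious experimenter may decline it. Is there an adaptive experiment that beats the balanced one *whatever* the arm means are?

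### 1.1 Our Contributions and Overview

Our main result, Theorem 2.1, answers yes for the $F$-test. Suppose that outcomes are normal with a common unknown variance, that there are at least three arms with at least two subjects each, and that $\alpha<1/e$. Then the balanced experiment is dominated by an adaptive one of the same size. There is no large-sample assumption and no restriction on the alternative. The dominating test, like the $F$-test, is exact under normality. Its gain is small, and we do not quantify it.

Theorem 2.2 marks the limits of this phenomenon in the same model.

- No nonadaptive design, even a randomized one, dominates the balanced $F$-test.
- If the variance is known, no adaptive experiment dominates the balanced $\chi^2$-test.
- For fixed $p$ and $\alpha$, an experiment that matches the $F$-test at every alternative can save only a bounded number of subjects.

Theorem 3.1 shows that the savings become proportional to the sample size once very distant alternatives are set aside. For $p\ge3$ and any bounded set of local normal alternatives, a two-stage ART with a fixed fraction fewer subjects has higher limiting power than the $F$-test throughout the set. The validity of this ART does not depend on normality.

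Section 2 gives the construction and the finite-sample results. Section 3 treats the ART, and Section 4 concludes. The proofs are in the appendices.

### 1.2 Related Works and Setting

For a fixed design, the optimality of the $F$-test goes back to Hsu (1941) and Wald (1942). Kiefer (1958) proved optimality properties of balanced designs. He also showed that a randomly chosen unbalanced design can have more power near the null. Farrell (1968) studied the admissibility of balanced designs among randomized designs at distant alternatives. Theorem 2.2(a) belongs to that line of work, and we include it for completeness. All parts of Theorem 2.2 use the method of Birnbaum (1955) and Stein (1956), which sends the alternative to infinity.

The closest recent result is that of Imbens, Qin and Wager (2025). They show that with three or more Gaussian arms, elimination designs improve on equal allocation in the large-deviation rate for selecting the best arm. We study testing and compare exact error probabilities. The two problems also behave differently: in testing, equal allocation is admissible when the variance is known.

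Adaptive allocation for tests of homogeneity is studied by Tymofyeyev, Rosenberger and Hu (2007) and by Yagouti, Degenne and Kaufmann (2026). Castro (2014) gives detection bounds for sparse alternatives. Imbens et al. (2026) and Sandoval, Waudby-Smith and Jordan (2026) design adaptive tests of a global null, with guarantees on regret or on the growth of evidence. To our knowledge, no earlier work gives an experiment that dominates the balanced $F$-test at every alternative.

The ART extends the conditional randomization test of Candès et al. (2018). Related tests appear in Bojinov and Shephard (2019) and Nair and Janson (2023).

### 1.3 The Balanced F-Test

Subject $t$ receives an arm $X_t\in\{1,\dots,p\}$. Given the past and $X_t=j$, the outcome is $Y_t\sim\mathcal N(\theta_j,\sigma^2)$. Both $\theta\in\mathbb R^p$ and $\sigma>0$ are unknown unless stated otherwise. We test
$$H_0:\ \theta_1=\dots=\theta_p$$
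against all other values of $(\theta,\sigma)$. Throughout, $p\ge3$, $m\ge2$, and
$$n=pm,\qquad d=p-1,\qquad b=\frac d2,\qquad \nu=\frac{n-p}2,\qquad a=b+\nu=\frac{n-1}2 .$$

The *balanced $F$-test* gives $m$ subjects to each arm. It rejects when the between-arm sum of squares exceeds $c$ times the total sum of squares, where $c$ is the upper $\alpha$ quantile of the $\mathrm{Beta}(b,\nu)$ law.

## 2 Methodology

### 2.1 Adaptive Experiments

**Definition 2.1 (Experiment).** An experiment consists of a fixed sample size, a sampling rule and a test. The rule chooses each $X_t$ from the earlier assignments, the earlier outcomes and external randomness. The test may use all the data and the external randomness. The experiment is *nonadaptive* if the rule ignores the outcomes. It has *level* $\alpha$ if it rejects with probability at most $\alpha$ everywhere in $H_0$.

**Definition 2.2 (Domination).** One level-$\alpha$ experiment *dominates* another of the same size if its power is at least as large at every alternative and larger at some alternative. An experiment that can be dominated is *inadmissible*.

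We need one condition on the level.

**Assumption 1.** $c>d/(n-1)$. Equivalently, the critical value of the $F$ statistic exceeds one.

Every $\alpha<1/e$ satisfies this assumption. Indeed, the $\mathrm{Beta}(b,\nu)$ density is log-concave with mean $d/(n-1)$. A variable with a log-concave density exceeds its mean with probability at least $1/e$ (Grünbaum's inequality; see Lovász and Vempala, 2007).

### 2.2 The Last Subject

Let $\mathcal C=\{v\in\mathbb R^p:\sum_jv_j=0\}$ be the space of contrasts. All matrices below act on $\mathcal C$. For a data set of size $k$ with vector of arm counts $N$, put
$$R^2=\sum_t(Y_t-\bar Y)^2,\qquad M=\frac1R\sum_t(Y_t-\bar Y)e_{X_t},\qquad J=\operatorname{diag}(N)-\frac{NN^\top}k .$$
With $\kappa=1/(cm)$, we summarize the $n$ observations by
$$x=\sqrt\kappa\,M,\qquad Q=\kappa\{J-(1-c)mI\}.$$
Balanced counts give $J=mI$ and $Q=I$. The $F$-test then rejects exactly when $|x|>1$.

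Suppose that the first $n-1$ subjects have counts $N'=m\mathbf 1-e_i$, so arm $i$ is one subject short. We mark their summaries with primes and define
$$\xi=\sqrt\kappa\,M',\qquad P_i=\kappa\{J'-(1-c)mI\},$$
$$\gamma_{ij}=\sqrt{\frac{\kappa(n-1)}n}\Big(e_j-\frac{N'}{n-1}\Big),\qquad T=\sqrt{\frac{n-1}n}\,\frac{Y_n-\bar Y'}{R'} .$$
If the last subject receives arm $j$, the updating formulas for centered sums of squares and products give
$$x=\frac{\xi+T\gamma_{ij}}{\sqrt{1+T^2}},\qquad Q=Q_{ij}:=P_i+\gamma_{ij}\gamma_{ij}^\top . \tag{1}$$
For a unit contrast $u$, direct calculation gives
$$q_{ij}(u):=u^\top Q_{ij}u=1+\kappa\Big\{u_j^2-u_i^2-\frac{(u_j-u_i)^2}n\Big\}. \tag{2}$$

We have $Q_{ii}=I$ and $|\gamma_{ii}|^2=d/\{c(n-1)\}$. Assumption 1 therefore says exactly that $P_i$ is positive definite. Under this assumption, define
$$\ell=\xi^\top P_i^{-1}\xi,\qquad u=\frac{P_i^{-1}\xi}{|P_i^{-1}\xi|},\qquad \rho_{ij}=\gamma_{ij}^\top P_i^{-1}\xi .$$
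These are known before the last assignment. Since $\det Q_{ij}/\det P_i=1+\gamma_{ij}^\top P_i^{-1}\gamma_{ij}$, the Sherman–Morrison formula yields
$$(1+T^2)\,(x^\top Q_{ij}^{-1}x-1)=\ell-1-\frac{\det P_i}{\det Q_{ij}}\,(T-\rho_{ij})^2 . \tag{3}$$

Take $j=i$ in (3). If $\ell\le1$, the $F$-test will accept whatever the last outcome is. If $\ell$ is slightly above one, it will reject only when $T$ falls in a short interval. These are the histories at which we reassign the last subject.

### 2.3 Dominating the F-Test

**Algorithm 1 (Reassignment with window $\varepsilon$).** The inputs are $\varepsilon\in(0,1)$ and the probabilities $s^\pm_{ij}(u)$ given in (9).

1. Draw $i$ uniformly from $\{1,\dots,p\}$. Assign the first $n-1$ subjects with counts $m\mathbf 1-e_i$, and compute $\ell$ and $u$.
2. If $1<\ell<1+\varepsilon$, reassign the last subject to arm $j\ne i$ with probability $s^+_{ij}(u)$. If $1-\varepsilon<\ell<1$, do so with probability $s^-_{ij}(u)$.
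3. If the subject is not reassigned, use arm $i$ and apply the $F$-test.
4. If the subject is reassigned to $j$, reject exactly when
$$(T-\rho_{ij})^2<|\ell-1|\,\frac{\det Q_{ij}}{\det P_i}.$$

**Theorem 2.1 (Inadmissibility).** *Consider the normal model with common unknown variance. Let $p\ge3$ and $m\ge2$, and let Assumption 1 hold, as it does for $0<\alpha<1/e$. There is an experiment with $n=pm$ subjects such that:*

- *it rejects with probability exactly $\alpha$ at every $(\theta,\sigma)$ in $H_0$;*
- *it has strictly greater power than the balanced $F$-test at every $(\theta,\sigma)$ outside $H_0$.*

*The experiment chooses at random, in advance, among finitely many versions of Algorithm 1 and a balanced $F$-test with a slightly smaller critical value. In particular, only its last assignment depends on the outcomes.*

The proof, in Appendix A, has three parts.

1. Algorithm 1 moves null rejection probability from the sphere $|x|=1$ to the ellipsoids $x^\top Q_{ij}^{-1}x=1$. We find a law on the ellipsoids whose average likelihood ratio exceeds that of the sphere at every alternative.
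2. That comparison describes the limit $\varepsilon\to0$. At a fixed $\varepsilon$ it may fail on a range of large noncentralities. We mix several windows whose bad ranges are disjoint.
3. The algorithm leaves some type I error unspent. Spending it on a smaller critical value handles the most distant alternatives.

### 2.4 Discussion of the Assumptions

The next theorem shows that adaptivity, an unknown variance and some condition on the level are all needed.

**Theorem 2.2 (Limits of domination).** *In the normal model, let $p\ge3$, $m\ge2$ and $0<\alpha<1$.*

*(a) No nonadaptive experiment dominates the balanced $F$-test.*

*(b) If $\sigma$ is known, no experiment dominates the balanced $\chi^2$-test, which rejects for large values of the between-arm sum of squares.*

*(c) If a level-$\alpha$ experiment of size $n'$ is at least as powerful as the balanced $F$-test at every alternative, then $n'\ge n-cn$.*

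*(d) If $c<(n-2m+1)/\{m(n-m)\}$, no experiment dominates the balanced $F$-test.*

The proof is in Appendix A. As $m\to\infty$, the quantity $cn$ in part (c) tends to the upper $\alpha$ quantile of $\chi^2_d$. With three arms and $\alpha=0.05$, this is about six subjects.

## 3 ART in the Normal Means Model

The bound in Theorem 2.2(c) comes from alternatives at which the power is extremely close to one. We now restrict attention to bounded noncentrality. In exchange we obtain larger savings and a test whose validity does not require normal outcomes.

### 3.1 A Two-Stage Procedure

**Definition 3.1.** Fix a first-stage size $n_1$ and $\varepsilon>0$. Assign $n_1$ subjects independently and uniformly. Let $\bar Y_1$ and $\hat\sigma_1$ be the mean and standard deviation of their outcomes, and put
$$Z_1=\sqrt{\frac p{n_1}}\sum_{t\le n_1}\Big(e_{X_t}-\frac{\mathbf 1}p\Big)\frac{Y_t-\bar Y_1}{\hat\sigma_1},\qquad u=\frac{Z_1}{|Z_1|},\qquad g(u)=\frac p{\|u\|_1^2}.$$
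If $\hat\sigma_1=0$, replace it by one. If $Z_1=0$, let $u$ be a fixed unit contrast.

Assign each of $n_2=\lfloor\varepsilon n_1\rfloor$ further subjects independently to arm $j$ with probability $|u_j|/\|u\|_1$, and put
$$Z_2=\frac1{\sqrt{n_2}}\sum_{t>n_1}\operatorname{sign}(u_{X_t})\frac{Y_t-\bar Y_1}{\hat\sigma_1}.$$
Let $r_\alpha^2$ be the upper $\alpha$ quantile of $\chi^2_d$. The test statistic is
$$\mathcal T=|Z_1|+\sqrt{\varepsilon g(u)}\,Z_2-\varepsilon g(u)\,b_0,\qquad b_0=\frac12\Big(r_\alpha-\frac{d-1}{r_\alpha}\Big).$$

The second stage uses the classical optimal allocation for estimating the contrast $u\cdot\theta$ (Elfving, 1952). Its efficiency relative to equal allocation is $g(u)\ge1$.

The ART reruns both stages with the outcome sequence held fixed. Its $p$-value is the probability that the rerun statistic is at least the observed one. This $p$-value is valid in finite samples whenever the outcome law does not depend on the arm (Ham and Qiu, 2022, Theorem 2.1, with the number of resamples sent to infinity).

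### 3.2 Asymptotic Results

**Theorem 3.1 (Proportional savings on bounded sets).** *Fix $p\ge3$, $0<\alpha<1$ and $h_{\max}<\infty$. There are $\varepsilon,\delta>0$ and a choice of $n_1$ with $n_1+n_2\le(1-\delta)n$ for which the following holds. Consider any normal alternatives*
$$\theta=\theta_0\mathbf 1+\sigma h\sqrt{p/n},\qquad h\in\mathcal C,\quad 0<|h|\le h_{\max},$$
*with $\theta_0,\sigma,h$ fixed as $n\to\infty$. The ART of Definition 3.1 has strictly greater limiting power than the balanced $F$-test with $n$ subjects.*

The proof is in Appendix B.

## 4 Concluding Remarks

In the normal model with three or more arms and a level below $1/e$, the balanced $F$-test cannot be defended on the ground that any gain from adapting must be paid for at some other alternative. That defense is correct for the $\chi^2$-test with known variance. Replacing the $F$-test by its $\chi^2$ approximation therefore hides the phenomenon.

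Several questions remain. We have not determined the largest uniform gain in Theorem 2.1 or the best $\delta$ in Theorem 3.1. We do not know how many of the $cn$ subjects allowed by Theorem 2.2(c) can actually be saved. Our results also concern quadratic statistics. The corresponding finite-sample question for studentized maximum and range statistics is not addressed here.

## Appendix A: Proofs of the Results in Section 2

### A.1 A Formula for the Power

Call a sampling rule or an event *invariant* if it is unchanged when the same nonconstant affine map is applied to every outcome. The $F$-test is invariant. So is Algorithm 1, because the functions $s^\pm_{ij}$ will be even. For invariant experiments we may assume $\sigma=1$ and $\theta\in\mathcal C$.

Write $\mathbb P_0$ for the law at $\theta=0$, $\sigma=1$. Let $\Psi(s)=\mathbb E\cosh(s\chi_{n-1})$, and put
$$z=\sqrt{cm}\,\theta,\qquad y=\frac{|z|^2}2,\qquad K(Q,x;z)=e^{-z^\top Qz/2}\,\Psi(x\cdot z).$$

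**Lemma A.1.** *For an invariant sampling rule of size $n$ and an invariant event $E$,*
$$\mathbb P_\theta(E)=e^{-(1-c)m|\theta|^2/2}\;\mathbb E_0[\mathbf 1_E\,K(Q,x;z)].$$

*Proof.* Let $\bar\theta_X=n^{-1}\sum_t\theta_{X_t}$. For any sampling rule, the likelihood ratio is
$$\exp\Big(\sum_t\theta_{X_t}Y_t-\tfrac12\sum_t\theta_{X_t}^2\Big)=\exp\Big(R\,M\cdot\theta-\tfrac12\theta^\top J\theta\Big)\exp\Big(n\bar Y\bar\theta_X-\tfrac n2\bar\theta_X^2\Big).$$
Under $\mathbb P_0$ the outcomes are independent standard normals. Hence $\bar Y$, $R\sim\chi_{n-1}$, the direction $V=(Y-\bar Y\mathbf 1)/R$ and the external randomness are independent, and $V$ is uniform on its sphere.

By invariance, the assignments and $E$ depend on the outcomes only through $\pm V$. Integrating over $\bar Y$ removes the last factor. Integrating over $R$ and the sign of $V$ produces $\Psi(M\cdot\theta)$. Finally, $M\cdot\theta=x\cdot z$ and $\theta^\top J\theta=(1-c)m|\theta|^2+z^\top Qz$. ∎

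We call $\mathbb E_0[\mathbf 1_EK]$ the *scaled probability* of $E$. The factor omitted is the same for all experiments, and it equals one at the null.

Let ${}_1F_1(s;t;y)=\sum_k(s)_ky^k/\{(t)_kk!\}$, and define
$$G={}_1F_1(a;b;\cdot),\qquad G_1={}_1F_1(a;b+1;\cdot),$$
$$H(y)=e^{-y}G(y),\qquad A(y)=e^{-y}G_1(y),\qquad S(y)=e^{-y}G_1'(y)/b .$$

**Lemma A.2.** *Let $U$ be uniform on the unit sphere of $\mathcal C$, and let $w$ be a unit contrast.*

*(i) We have $H=A+yS$, and*
$$e^{-y}\,\mathbb E\Psi(U\cdot z)=H(y),\qquad e^{-y}\,\mathbb E[d(w\cdot U)^2\Psi(U\cdot z)]=A(y)+\tfrac d2(w\cdot z)^2S(y).$$

*(ii) $G\le G'\le(a/b)G$, $\ A\le bS$, and $\ 0\le A'\le b(\nu-1)S/a$.*

*(iii) $H$ and $S$ are increasing, while $H(y)/y^\nu$ and $S(y)/y^{\nu-1}$ are nonincreasing. If $\nu\ge2$, then $A$ and $S$ are convex.*

*Proof.* We have $\mathbb E\chi_{n-1}^{2k}=2^k(a)_k$. For a unit contrast $v$,
$$\mathbb E(U\cdot v)^{2k}=\frac{(1/2)_k}{(b)_k},\qquad \mathbb E[d(w\cdot U)^2(U\cdot v)^{2k}]=\frac{(1/2)_k}{(b+1)_k}\{1+2k(w\cdot v)^2\}.$$
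Both follow by writing a standard normal vector as an independent length times $U$. Expanding $\cosh$ gives the two integrals in (i). Averaging the second over $w$ gives $H=A+yS$.

For $s\ge1$ and $t>0$, let $f_{s,t}(y)=e^{-y}{}_1F_1(s;t;y)$, which is positive. Comparing series coefficients gives
$$f_{s,t}'=\frac{s-t}t\,f_{s,t+1},\qquad y\,f_{s,t+1}\le t\,f_{s,t}.$$
So when $s>t$, the function $f_{s,t}$ increases and $f_{s,t}(y)/y^{s-t}$ is nonincreasing. When $s-t\ge1$, it is also convex. Part (iii) follows, since $\nu\ge3/2$ and
$$H=f_{a,b},\qquad A=f_{a,b+1},\qquad S=\frac a{b(b+1)}f_{a+1,b+2}.$$

Next, $0\le A'=\frac{\nu-1}{b+1}f_{a,b+2}\le\frac{\nu-1}{b+1}f_{a+1,b+2}=b(\nu-1)S/a$. Since also $A'=bS-A$, we get $A\le bS$. The bounds on $G'$ hold coefficient by coefficient. ∎

### A.2 The Ellipsoids Beat the Sphere

Assumption 1 is in force through Section A.4. It gives $\kappa<(n-1)/(md)<3/2$.

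Let $r=\sqrt{1-2/p}$. For $i\ne j$, the contrasts
$$\frac{e_j-e_i}{\sqrt2},\qquad \frac{e_i+e_j-(2/p)\mathbf 1}{\sqrt2\,r}$$
are orthonormal. Let $v_1,v_2$ be the coordinates of a unit contrast $u$ along them. Then (2) becomes
$$q_{ij}(u)=1+\kappa\Big(2rv_1v_2-\frac2nv_1^2\Big).$$
The largest eigenvalue of $Q_{ij}$ is therefore
$$\lambda=1+\kappa\mu,\qquad \mu=\sqrt{r^2+n^{-2}}-n^{-1}.$$
Its unit eigenvector $w_{ij}$ lies in this plane, with coordinates proportional to $(\mu,r)$. The number $\mu$ increases with $r$ and with $n$, so
$$0.434<(\sqrt{13}-1)/6\le\mu<r<1 .$$

We define two probability laws for $(Q,x)$.

- Under $\pi_0$, $Q=I$ and $x$ is uniform on the unit sphere. Thus $\int K\,d\pi_0=H(y)$.
- Under $\pi_1$, the ordered pair $i\ne j$ is uniform, $Q=Q_{ij}$, and $x=Q_{ij}^{1/2}U$. Here $U$ has density $d(w_{ij}\cdot U)^2$ with respect to the uniform law on the sphere.

Write $\langle\cdot\rangle$ for the average over the $pd$ ordered pairs, and put
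$$W_{ij}(u)=d(w_{ij}\cdot u)^2,\qquad D(u)=\lambda\langle Wq^{\nu-1}\rangle .$$

**Lemma A.3.** *There is $\tau_1>0$ such that, for all $z$ and all unit contrasts $u$,*
$$\int K\,d(\pi_1-\pi_0)\ge\tau_1\min(1,y)H(y),\qquad D(u)\ge1+\tau_1 .$$

*Proof.* Let $z\neq0$ and $u=z/|z|$. Applying Lemma A.2(i) to $Q_{ij}^{1/2}z$ gives
$$\int K\,d(\pi_1-\pi_0)=\langle A(yq)\rangle-A(y)+y\{\lambda\langle WS(yq)\rangle-S(y)\}. \tag{4}$$
Since $H=A+yS\le(b+y)S$, it suffices for the first claim to bound (4) below by a positive constant times $yS(y)$.

The matrix $\langle ww^\top\rangle$ is invariant under permutations of the arms and has trace one, so it equals $I/d$. Together with (2), this gives
$$\langle W\rangle=1,\qquad \langle q\rangle=1-\frac\kappa{bn}. \tag{5}$$

*Case 1: $\nu\ge2$.* Exchanging $i$ and $j$ changes the sign of $v_1$ and fixes $v_2$. Hence
$$\langle W(q-1)\rangle=\frac{\kappa d}{\mu^2+r^2}\Big\{r^2\Big(4\mu-\frac2n\Big)\langle v_1^2v_2^2\rangle-\frac{2\mu^2}n\langle v_1^4\rangle\Big\}.$$
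For a unit contrast,
$$\sum_{i,j}(u_i-u_j)^4=2p\sum_iu_i^4+6=\sum_{i,j}(u_i^2-u_j^2)^2+8 .$$
This says that $\langle v_1^4\rangle=r^2\langle v_1^2v_2^2\rangle+2/(pd)$. After substitution, the coefficient of $\langle v_1^2v_2^2\rangle$ inside the braces is $r^2\{4\mu-(2+2\mu^2)/n\}$, which is positive. Dropping that term and using $\mu<r$, we obtain
$$\langle Wq\rangle\ge q_0:=1-\frac{2\kappa}{np}. \tag{6}$$

Convexity of $A$, the bound $A'\le bS$ and (5) give
$$\langle A(yq)\rangle-A(y)\ge-\frac\kappa n\,yS(y).$$
Jensen's inequality with weights $W$, together with (6) and Lemma A.2(iii), gives
$$\langle WS(yq)\rangle\ge S(yq_0)\ge q_0^{\nu-1}S(y),\qquad \langle Wq^{\nu-1}\rangle\ge q_0^{\nu-1}.$$
Both claims of the lemma therefore follow from
$$\lambda q_0^{\nu-1}>1+\kappa/n . \tag{7}$$

To prove (7), use $2\kappa<p$ to get
$$-(\nu-1)\log q_0\le\frac{2\kappa(\nu-1)}{np-2\kappa}\le\frac{\kappa(n-p-2)}{p(n-1)}\le\frac\kappa3-\frac\kappa n .$$
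On the other hand, $1+\frac32\mu>1.65>\sqrt e$. Concavity of the logarithm and $\kappa<3/2$ then give
$$\log\lambda\ge\frac{2\kappa}3\log\Big(1+\frac32\mu\Big)>\frac\kappa3 .$$
Thus $\lambda q_0^{\nu-1}>e^{\kappa/n}$, which proves (7).

*Case 2: $\nu<2$.* This happens only for $p=3$ and $m=2$. Then $d=2$, $b=1$, $\nu=3/2$ and $\kappa<5/4$. The other eigenvalue of $Q_{ij}$ is $1-\kappa\mu'$, where $\mu'=(\sqrt{13}+1)/6$. With $s=W/2$ we have $1-q=\kappa\{\mu'(1-s)-\mu s\}$. It follows that
$$\langle(1-q)_+\rangle\le\frac{\kappa\mu'}2<0.4\kappa,\qquad W(1-q)_+\le\frac{\kappa\mu'^2}{2(\mu+\mu')}<\frac\kappa4 .$$
Some ordered pair has $u_iu_j\ge0$ and $|u_j|\ge|u_i|$, and (2) gives $q_{ij}\ge1$ for that pair. There are six pairs, so $\langle W(1-q)_+\rangle<0.21\kappa$.

By Lemma A.2,
$$S(yq)\ge\min(1,q)S(y),\qquad A(yq)\ge A(y)-\tfrac15(1-q)_+\,yS(y).$$
Hence (4) is at least $yS(y)$ times
$$(1+0.43\kappa)(1-0.21\kappa)-1-0.08\kappa=\kappa(0.14-0.0903\kappa)>0 .$$
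Likewise $D(u)\ge(1+0.43\kappa)(1-0.21\kappa)>1$. ∎

### A.3 The Effect of Algorithm 1

Let $du$ denote the uniform probability on the unit sphere of $\mathcal C$. Given $i$, the null density of $M'$ is proportional to $(1-M'^\top J'^{-1}M')^{(n-p-3)/2}$ on the ellipsoid $M'^\top J'^{-1}M'<1$. Since $\kappa J'-P_i$ is positive definite, the set $\{\ell\le1\}$ lies in the interior of that ellipsoid. So $(\ell,u)$ has a density $f_i(\ell,u)$ with respect to $d\ell\,du$ that is continuous, positive and even in $u$ for $\ell$ near one.

Under the null, $T$ is independent of $(\ell,u)$ and has density $\psi_0(1+T^2)^{-a}$ for a constant $\psi_0$. Define
$$\omega_i(u)=\frac{4\psi_0}{3p}\,\frac{f_i(1,u)\,(u^\top P_iu)^a}{\sqrt{\det P_i}},\qquad t_{ij}(u)=\frac{\lambda W_{ij}(u)\,q_{ij}(u)^{\nu-1}}{pd}. \tag{8}$$
Then $\sum_{i\ne j}t_{ij}=D$. Put $\beta=\tau_1/(1+\tau_1)$, so that $1-\beta\ge1/D$ by Lemma A.3. The probabilities in Algorithm 1 are
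$$s^+_{ij}=\frac{s_0t_{ij}}{\omega_i}\cdot\frac1D,\qquad s^-_{ij}=\frac{s_0t_{ij}}{\omega_i}\Big(1-\beta-\frac1D\Big). \tag{9}$$
They are continuous, even and nonnegative. We fix $s_0>0$ so small that $\sum_{j\ne i}s^\pm_{ij}\le1$.

Let $\Delta_\varepsilon(z)$ be the scaled power of Algorithm 1 minus that of the $F$-test, divided by $s_0\varepsilon^{3/2}$. By Lemma A.1,
$$\Delta_\varepsilon(z)=\int K\,d\Sigma_\varepsilon ,$$
where $s_0\varepsilon^{3/2}\Sigma_\varepsilon$ is the difference of two null measures for $(Q,x)$. The *gained* measure describes the rejections made after a reassignment. The *lost* measure describes the rejections that the $F$-test would have made on the reassigned histories. Both are supported in a fixed compact set.

Below, $C$ denotes constants that depend only on $p$, $m$, $\alpha$ and the fixed choices of $\tau_1$ and $s_0$.

**Lemma A.4.**

*(i) As $\varepsilon\to0$, the measures $\Sigma_\varepsilon$ have bounded total variation and converge weakly to $(1-\beta)\pi_1-\pi_0$.*

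*(ii) For all $\varepsilon\in(0,1)$ and $z\neq0$,*
$$\Delta_\varepsilon(z)\ge-C\,H(y)\min\{1,1/(\varepsilon y)\}.$$

*Proof.* (i) At $\ell=1$ we have $\xi=P_iu/\sqrt{u^\top P_iu}$. Therefore
$$1+\rho_{ij}^2=\frac{q_{ij}(u)}{u^\top P_iu},$$
and substituting $T=\rho_{ij}$ in (1) gives the point
$$x_{ij}(u)=\frac{Q_{ij}u}{\sqrt{q_{ij}(u)}}.$$
The rejection interval for $T$ is centered at $\rho_{ij}$ and has length $2\sqrt{|\ell-1|\det Q_{ij}/\det P_i}$. On the rejection event, $x-x_{ij}(u)\to0$ uniformly as $\varepsilon\to0$.

Now integrate over $T$ and over each half of the window, using $\int_0^\varepsilon2\sqrt t\,dt=\frac43\varepsilon^{3/2}$. After division by $s_0\varepsilon^{3/2}$, the gained measure for the pair $(i,j)$ converges to the image under $x_{ij}$ of
$$\frac{s^+_{ij}+s^-_{ij}}{s_0}\,\omega_i\sqrt{\det Q_{ij}}\;q_{ij}^{-a}\,du=(1-\beta)\,\frac{\lambda W_{ij}}{pd}\sqrt{\det Q_{ij}}\;q_{ij}^{-b-1}\,du .$$
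Substitute $U=Q_{ij}^{1/2}u/\sqrt{q_{ij}}$. Then
$$x_{ij}(u)=Q_{ij}^{1/2}U,\qquad dU=\sqrt{\det Q_{ij}}\;q_{ij}^{-b}\,du,\qquad d(w_{ij}\cdot U)^2=\lambda W_{ij}/q_{ij}.$$
So the gained measures sum in the limit to $(1-\beta)\pi_1$.

By (3), rejections are lost only when $\ell>1$. The same calculation, with $Q_{ii}=I$ and $x_{ii}(u)=u$, shows that the lost measure converges to
$$\sum_{i\ne j}\frac{s^+_{ij}}{s_0}\,\omega_i\,du=du .$$
This is $\pi_0$.

(ii) We first prove a density bound. Fix $i$ and any last arm $j$, allowing $j=i$. We claim that
$$\mathbb P_0(1<\ell<1+\varepsilon,\ x\in B)\le C\sqrt\varepsilon\,\operatorname{vol}(B)\quad\text{for every Borel }B\subset\mathcal C. \tag{10}$$
Put $\zeta=(P_i^{-1/2}\xi,\,T)/\sqrt{1+T^2}$. This is an invertible linear image of $p$ orthonormal coordinates of $V$, which is uniform on the unit sphere of an $(n-1)$-dimensional space. Its density is bounded because $n-p\ge3$.

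By (1), $x$ is a surjective linear function of $\zeta$, and the fibers of this map are lines. Also $|\zeta|^2-1=(\ell-1)/(1+T^2)$, so the event in (10) forces $1<|\zeta|^2<1+\varepsilon$. Every line meets this shell in a set of length at most $2\sqrt\varepsilon$. Fubini's theorem gives (10).

Suppose first that $\varepsilon y\le1$. By (3), each lost rejection has $1<|x|^2<1+\varepsilon$. We discard the gained measure and use (10), polar coordinates and $G'\le(a/b)G$:
$$-\Delta_\varepsilon(z)\le\frac C\varepsilon\int_1^{1+\varepsilon}e^{-y}G(ty)\,dt\le Ce^{a\varepsilon y/b}H(y)\le CH(y).$$

For general $y$, the loss of power is at most the probability that the last subject is reassigned, $\ell>1$, and Algorithm 1 accepts. By (3), this event implies $x^\top Q_{ij}^{-1}x\le1$. Let $q_{ij}=q_{ij}(z/|z|)$. Lemma A.1 and (10) give
$$-\Delta_\varepsilon(z)\le\frac C\varepsilon\sum_{i\ne j}\int_0^1t^{b-1}e^{-yq_{ij}}G(tyq_{ij})\,dt\le\frac C\varepsilon\sum_{i\ne j}\frac{H(yq_{ij})}{yq_{ij}} .$$
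The last step uses $b\ge1$ and $G(ts)\le e^{-(1-t)s}G(s)$, which follows from $G'\ge G$. The numbers $q_{ij}$ are bounded away from zero and infinity, and $H(yq)\le\max(1,q^\nu)H(y)$. Thus $-\Delta_\varepsilon(z)\le CH(y)/(\varepsilon y)$. ∎

### A.4 Proof of Theorem 2.1

*Step 1: one window.* Put $\beta_\varepsilon=-\Delta_\varepsilon(0)$. By Lemma A.4(i), $\beta_\varepsilon\to\beta>0$. Define
$$\Gamma_\varepsilon(z)=\frac{\Delta_\varepsilon(z)}{H(y)}+\beta_\varepsilon=\frac1{H(y)}\int K\,d(\Sigma_\varepsilon+\beta_\varepsilon\pi_0).$$
The measure in this integral has total mass zero, so we may replace $K$ by $K-1$. The measure converges weakly to $(1-\beta)(\pi_1-\pi_0)$, with bounded total variation.

Fix $y_0<\infty$. Since $\Psi$ is smooth and even, the functions $(K-1)/y$ with $0<y\le y_0$ are uniformly bounded and equicontinuous in $(Q,x)$ on compact sets. Their integrals therefore converge uniformly in $z$.

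Let $\tau_2=\frac12\min\{\beta,(1-\beta)\tau_1\}$. Lemmas A.3 and A.4 now give a constant $C_1$, independent of $y_0$, such that for all sufficiently small $\varepsilon$,
$$\Gamma_\varepsilon(z)\ge\tau_2\min(1,y)\ \text{ unless }\ y_0<y\le C_1/\varepsilon,\qquad \Gamma_\varepsilon(z)\ge-C_1\ \text{ for all }z. \tag{11}$$

*Step 2: many windows.* Choose $\varepsilon_1$ so that (11) holds with $y_0=1$. Given $\varepsilon_k$, choose $\varepsilon_{k+1}<\varepsilon_k$ so that it holds with $y_0=\max(1,C_1/\varepsilon_k)$. Take every $\varepsilon_k$ small enough that $0<\beta_{\varepsilon_k}<1$. The exceptional ranges of $y$ in (11) are then disjoint subsets of $(1,\infty)$.

Fix $L$ with $\{(L-1)\tau_2-C_1\}/L\ge\tau_2/2$. Let $\bar\Delta$ and $\bar\beta$ be the averages of $\Delta_{\varepsilon_k}$ and $\beta_{\varepsilon_k}$ over $k\le L$. Each $y$ is exceptional for at most one $k$. Hence, for all $z\neq0$,
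$$\bar\Delta(z)+\bar\beta H(y)\ge\frac{\tau_2}2\min(1,y)H(y),\qquad \bar\Delta(z)\ge-\frac{C_2H(y)}y, \tag{12}$$
where $C_2=C/\varepsilon_L$ comes from Lemma A.4(ii).

*Step 3: the experiment.* Let $\eta>0$ be small. For each $k\le L$, run Algorithm 1 with window $\varepsilon_k$ with probability $\eta/(Ls_0\varepsilon_k^{3/2})$. The remaining probability $p_\eta$ is at least $1/2$ for small $\eta$. With that probability, use the balanced design and reject when $|x|^2>1-\delta$. Here $\delta$ solves
$$p_\eta\,\mathbb P_0(1-\delta<|x|^2\le1)=\eta\bar\beta .$$
A solution exists for small $\eta$, and $\delta\to0$ as $\eta\to0$.

The scaled power of this experiment minus that of the $F$-test is $\eta\bar\Delta(z)+B(y)$, where
$$B(y)=p_\eta\,\mathbb E_0\big[e^{-y}G(|x|^2y)\,;\ 1-\delta<|x|^2\le1\big]$$
is computed under the balanced design. At $z=0$ the difference is $-\eta\bar\beta+\eta\bar\beta=0$. By invariance, the experiment rejects with probability exactly $\alpha$ throughout $H_0$.

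*Step 4: strict gain.* Put $t_0=\min\{1/2,\ b\tau_2/(4a)\}$, and take $\eta$ so small that $\delta\le t_0$.

If $0<\delta y\le t_0$, then $\delta y\le t_0\min(1,y)$. Lemma A.2(ii) gives
$$B(y)\ge\eta\bar\beta H(y)e^{-a\delta y/b}\ge\eta\bar\beta H(y)(1-a\delta y/b).$$
The first inequality in (12) now yields
$$\eta\bar\Delta(z)+B(y)\ge\frac{\eta\tau_2}4\min(1,y)H(y)>0 .$$

If $\delta y>t_0$, restrict the expectation defining $B$ to $1-t_0/y<|x|^2\le1$. The null density of $|x|^2$ is bounded below on $[1/2,1]$. So $B(y)\ge\tau_3H(y)/y$ for some $\tau_3>0$ that does not depend on $\eta$. The second inequality in (12) yields
$$\eta\bar\Delta(z)+B(y)\ge(\tau_3-\eta C_2)\frac{H(y)}y .$$
This is positive once $\eta<\tau_3/C_2$. One sufficiently small $\eta$ therefore gives strictly greater power at every $z\ne0$. ∎

### A.5 Proof of Theorem 2.2

The competing experiments here need not be invariant. We include any randomization of the test in the external randomness, so that acceptance is an event. We begin with two observations.

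*Balanced acceptance.* Suppose that a level-$\alpha$ experiment of size $n$ accepts only when its counts are balanced and the benchmark test accepts its data. Then it has the same power function as the benchmark.

To see this, draw a table with $n$ independent outcomes for each arm, and let the $k$th use of an arm reveal its $k$th entry. The experiment's acceptance event is contained in the event that the benchmark accepts the first $m$ entries of every arm. The latter has null probability $1-\alpha$, so the two events agree almost surely under the null. All laws of the table are mutually absolutely continuous, so they also agree under every alternative.

*A necessary condition.* Suppose that an experiment of size $n'$ is at least as powerful as the $F$-test at every alternative. Let $\theta^\circ$ be the projection of $\theta$ on $\mathcal C$. We claim that, almost surely on acceptance,
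$$\sum_t(Y_t-\theta_{X_t})^2\ge(1-c)m|\theta^\circ|^2\quad\text{for all }\theta\in\mathbb R^p. \tag{13}$$

If not, there are a rational $\theta$ and an $\epsilon>0$ such that, with positive $\mathbb P_0$-probability, the experiment accepts and (13) fails at $\theta$ by more than $\epsilon$. A change of measure shows that for $\sigma\le1$ its type II error at $(\theta,\sigma)$ is at least a positive constant times
$$\exp\Big\{-\frac{(1-c)m|\theta^\circ|^2-\epsilon}{2\sigma^2}\Big\}.$$
By Lemma A.1, the type II error of the $F$-test is at most
$$\exp\Big\{-\frac{(1-c)m|\theta^\circ|^2}{2\sigma^2}\Big\}\,H\Big(\frac{cm|\theta^\circ|^2}{2\sigma^2}\Big).$$
Since $H$ grows at most polynomially, letting $\sigma\to0$ gives a contradiction.

Apply (13) to $s\theta$ with $\theta\in\mathcal C$, and minimize over an added constant. This gives
$$R^2-2sR\,M\cdot\theta+s^2\{\theta^\top J\theta-(1-c)m|\theta|^2\}\ge0\quad\text{for all real }s.$$
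Hence, almost surely on acceptance,
$$J-MM^\top\succeq(1-c)mI. \tag{14}$$
We will also use $\operatorname{tr}J=n'-|N|^2/n'\le n'd/p$, where equality holds only for equal counts.

*Part (a).* Condition on the assignments. The event (14) has null probability zero unless all eigenvalues $\lambda_k$ of $J$ exceed $(1-c)m$. In that case $v=J^{-1/2}M$ has null density proportional to $(1-|v|^2)^{\nu-1}$ on the unit ball, and this density decreases with $|v|$.

Condition (14) puts $v$ in an ellipsoid with squared semi-axes $1-(1-c)m/\lambda_k$. By concavity and the trace bound, their average is at most $c$, and it is less than $c$ for unequal counts. For unequal counts the ellipsoid thus has smaller volume than the centered ball of radius $\sqrt c$, and hence smaller probability. That ball has probability $1-\alpha$.

Level $\alpha$ therefore forces balanced counts almost surely. For balanced counts, (14) says that the $F$-test accepts. The first observation completes the proof.

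*Part (b).* Take $\sigma=1$. For balanced counts, let $Z$ be $\sqrt m$ times the centered vector of arm means. The benchmark accepts when $|Z|\le r_\alpha$. For a unit contrast $\theta$ and $s>0$, its type II error at $s\theta$ plus any constant vector is at most
$$\exp(-ms^2/2+r_\alpha\sqrt m\,s). \tag{15}$$

Suppose that a competitor accepts with some unequal counts $N$ with positive null probability. The trace bound gives a unit contrast $\theta$ with $\theta^\top J\theta<m$. Add a constant to $\theta$ so that $\sum_jN_j\theta_j=0$. Restricting to a bounded set of outcomes and changing measure shows that the competitor's type II error at $s\theta$ is at least $\exp\{-s^2\theta^\top J\theta/2-O(s)\}$. This exceeds (15) for large $s$.

Suppose instead that it accepts with balanced counts and $|Z|>r_\alpha$ with positive null probability. Then the same is true with $Z\cdot\theta>r_\alpha+\epsilon$ for some unit contrast $\theta$ and some $\epsilon>0$. Its type II error at $s\theta$ is at least a positive constant times $\exp\{-ms^2/2+(r_\alpha+\epsilon)\sqrt m\,s\}$. This again exceeds (15) for large $s$.

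A competitor that is everywhere at least as powerful must avoid both cases. The first observation then applies.

*Part (c).* Acceptance has positive null probability. Taking traces in (14) gives $n'd/p\ge(1-c)md$, which is $n'\ge(1-c)n$.

*Part (d).* Apply (14) to the contrast $e_i-\mathbf 1/p$. This gives $N_i(n-N_i)\ge(1-c)m(n-m)$. If $N_i\le m-1$, the left side is at most $m(n-m)-(n-2m+1)$, which contradicts the assumed bound on $c$. So the counts are balanced on acceptance. Condition (14) and the first observation finish the proof. ∎

## Appendix B: Proof of the Result in Section 3

*Step 1: the limiting powers.* Let $n_1=\lfloor n/(1+s)\rfloor$, where $s>0$ is chosen below, and put $h'=h/\sqrt{1+s}$. The limiting power of the $F$-test is
$$\Pi(h)=\mathbb P(|\mathcal N(h,I)|>r_\alpha).$$

Because $\sum_ju_j=0$, the second-stage signs $\operatorname{sign}(u_{X_t})$ are independent fair coins given the first stage. Each product $\operatorname{sign}(u_{X_t})(Y_t-\bar Y_1)$ has conditional mean $u\cdot\theta/\|u\|_1$. Apply the central limit theorem to the first stage and then conditionally to the second. The pair $(Z_1,Z_2)$ converges in law to a pair with
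$$Z_1\sim\mathcal N(h',I),\qquad Z_2\mid Z_1\sim\mathcal N\big(\sqrt{\varepsilon g(u)}\,u\cdot h',\,1\big). \tag{16}$$

In a rerun, the outcomes, $\bar Y_1$ and $\hat\sigma_1$ stay fixed. The new second-stage signs are again fair coins, so they are independent of the new first-stage assignments. In each stage the mean square of $(Y_t-\bar Y_1)/\hat\sigma_1$ tends to one in probability, and the largest such term is $o_P(\sqrt n)$.

By Lindeberg's theorem, the conditional law of the rerun pair converges in probability to (16) with $h'=0$. Under that law, $\mathcal T$ has a continuous and strictly increasing distribution function. Let $t_\varepsilon$ be its upper $\alpha$ quantile. The limiting power of the ART is
$$\Pi_\varepsilon(h')=\mathbb P_{h'}(\mathcal T>t_\varepsilon),$$
computed under (16).

*Step 2: expansion in $\varepsilon$.* Under (16), the pair $(|Z_1|,u)$ has density
$$f_{h'}(t,u)=C_d\,t^{d-1}e^{-|tu-h'|^2/2}.$$
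Given $u$, the difference $\mathcal T-|Z_1|$ is independent of $|Z_1|$. It is normal with mean $\varepsilon g(u)(u\cdot h'-b_0)$ and variance $\varepsilon g(u)$. Since $1\le g\le p$, its third and fourth moments are $O(\varepsilon^2)$. Taylor expansion of the tail function $\int_t^\infty f_{h'}$ gives
$$\mathbb P_{h'}(\mathcal T>t)=\mathbb P_{h'}(|Z_1|>t)+\varepsilon\int g\,\Big\{(u\cdot h'-b_0)f_{h'}-\tfrac12\partial_tf_{h'}\Big\}(t,u)\,du+O(\varepsilon^2).$$

This expansion is uniform for $t$ near $r_\alpha$ and $|h'|\le h_{\max}$. It also holds after up to two differentiations in $h'$. Indeed, the tail function is smooth in $(t,h')$ for $t>0$, and increments larger than $r_\alpha/2$ in absolute value contribute terms that are exponentially small in $1/\varepsilon$, together with their derivatives.

We have $\partial_tf_{h'}=\{(d-1)/t-t+u\cdot h'\}f_{h'}$. By the choice of $b_0$, the integral at $t=r_\alpha$ equals
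$$\Phi_g(h')=\frac12\int g(u)(u\cdot h')f_{h'}(r_\alpha,u)\,du=C_\alpha e^{-|h'|^2/2}\int g(u)(u\cdot h')\sinh(r_\alpha u\cdot h')\,du,$$
where $C_\alpha>0$ and we used that $g$ is even. Since $\Phi_g(0)=0$, the expansion at $h'=0$ gives $t_\varepsilon=r_\alpha+O(\varepsilon^2)$.

The function $\Pi_\varepsilon-\Pi-\varepsilon\Phi_g$ is even, vanishes at zero and has second derivatives of order $\varepsilon^2$. Consequently
$$\Pi_\varepsilon(h')=\Pi(h')+\varepsilon\Phi_g(h')+O(\varepsilon^2|h'|^2). \tag{17}$$
Let $\Phi_1$ be $\Phi_g$ with $g$ replaced by one. The divergence theorem gives $\frac12h'\cdot\nabla\Pi(h')=\Phi_1(h')$. Hence
$$\Pi(h)=\Pi(h')+s\Phi_1(h')+O(s^2|h'|^2). \tag{18}$$

*Step 3: comparison.* By Cauchy–Schwarz, $g(u)>1$ unless all the $|u_j|$ are equal. Only finitely many $u$ have that property. Since $p\ge3$, they form a null subset of the sphere.

The kernel $(u\cdot h')\sinh(r_\alpha u\cdot h')$ is at least $r_\alpha(u\cdot h')^2$. On $|h'|\le h_{\max}$, both $\Phi_1$ and $\Phi_g-\Phi_1$ are therefore bounded above and below by positive multiples of $|h'|^2$. So $\Phi_g\ge(1+2\tau)\Phi_1$ on this set, for some $\tau>0$.

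Take $s=(1+\tau)\varepsilon$. By (17) and (18),
$$\Pi_\varepsilon(h')-\Pi(h)\ge\tau\varepsilon\Phi_1(h')-O(\varepsilon^2|h'|^2).$$
For small enough $\varepsilon$, this is positive for all $0<|h|\le h_{\max}$. Finally,
$$n_1+n_2\le\frac{1+\varepsilon}{1+s}\,n=(1-\delta)n,\qquad \delta=\frac{\tau\varepsilon}{1+s}>0 .\qquad∎$$
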